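# A Square-Root Law for the Step-Size of Compressed SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard guarantees for Stochastic Gradient Descent (SGD) with $top_k$ compression and memory feedback require a step-size proportional to the fraction $k/d$ of transmitted coordinates, as if compression were a delay of $d/k$ iterations. We show that in high dimension the true dependence can go in the opposite direction. When gradients are noisy and the sharp directions of the loss are spread over many coordinates, $top_k$ with memory acts on those directions as an explicit linear filter. Under strong compression this filter is an integrator of order one half. Its stability threshold is asymptotically $2\sqrt{d/k}/L$, where $L$ is the largest curvature, against $2/L$ without compression. For interpolated Gaussian regression with a spiked covariance, we prove that compressed SGD with scaled Armijo search follows an explicit exponential loss curve below this threshold, and amplifies arbitrarily small perturbations above it. On these problems the unmodified algorithm needs about $\sqrt{d/k}$ times fewer iterations than uncompressed gradient descent with its best constant step-size.

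## I. Introduction

Suppose that an expected loss

$$f(x)=E[f_i(x)],\qquad x\in\mathbb R^d,\tag{1}$$

is minimized by SGD, and that each worker may transmit only $k=\gamma d$ coordinates per iteration. A standard method sends the $k$ largest coordinates of the update and keeps the rest in a memory, which is added to the next update [2].

The first analyses of this method [3], [4] have been followed by many others. Most use only the fact that $top_k$ captures at least a fraction $\gamma$ of the squared norm. Stich and Karimireddy [5] treat such compressors and delayed gradients in one framework, with step-sizes of order $\gamma/L$. Worst-case analyses over contractive compressors are now tight [6]. Savings in communication have been proved for variants of the method, for example when features are rare [7] or when additional momentum is used [8]. In these bounds, compression at best leaves the number of iterations unchanged.

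Subramaniam, Magesh and Veeravalli [1] combined the method with Armijo step-size search, multiplying the Armijo step by a scaling factor $a$. Under interpolation they proved convergence for $a<\sigma\gamma/(2-\gamma)$, where $\sigma$ is the Armijo parameter. Their experiments, however, succeed with $a=3\sigma$ at every compression level tested. At $\gamma=1.5\%$ this is about 400 times the proved bound. This raises the question of how the admissible scaling really depends on $\gamma$.

We answer this question in a high-dimensional version of their regression example. We allow the Hessian to have large outlying eigenvalues, as neural network Hessians do [9].

Three earlier ideas are related to ours. Geometrically distributed delays act in expectation as momentum [10], but the waiting times of $top_k$ depend on the memory itself and are not of this kind. In neuroscience, populations of integrate-and-fire neurons driven by white noise are known to respond to weak signals with a gain that decays as the inverse square root of the frequency [11]. Our filter is a two-sided, discrete-time relative of that response. Finally, we control the selection threshold through tail functions, as is done for particle systems in which the extreme particle is removed [12]. Exact high-dimensional loss curves for uncompressed SGD appear in [13].

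### Our Contributions

1. We prove that $top_k$ with memory acts on any weak, delocalized, adaptively chosen signal in Gaussian noise as a deterministic linear filter (Theorem 1).

2. We compute the filter and show that its stability threshold is asymptotic to $2/\sqrt\gamma$ as $\gamma\to0$ (Theorem 2). This exceeds the step-sizes of the contraction-based theory by a factor of order $\gamma^{-3/2}$.

3. For the algorithm of [1] on interpolated spiked regression, we obtain the exact loss curve over any polynomial horizon (Theorem 3). We also show that the threshold is sharp (Theorem 4).

4. We deduce that compression alone can reduce the number of iterations by a factor close to $\sqrt{d/k}$, even with one worker (Corollary 5). We know of no earlier result of this kind for $top_k$.

## II. Preliminaries and Notation

### A. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $|v|_d=\|v\|/\sqrt d$. Scalar functions act on vectors entrywise. The standard normal density is $\varphi$.

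Except in Theorem 2, limits are taken as $d\to\infty$ with $k/d\to\gamma\in(0,1)$. An event holds *with high probability* (w.h.p.) if its probability tends to one. We fix an arbitrary integer $p\ge1$ and consider times up to $d^p$.

### B. Compressed SGD with Armijo Step-Size Search and Scaling

The operator $top_k$ keeps $k$ entries of largest magnitude and sets the others to zero. We study the algorithm CSGD-ASSS of [1] in its distributed form, with a fixed number $N\ge1$ of workers.

> **Algorithm 1 (CSGD-ASSS).** Fix $\sigma,\rho\in(0,1)$ and $a,\alpha_{\max}>0$. Set $m_0^{(i)}=0$. At time $t$, worker $i$ performs steps 1–4.
>
> 1. Draw a batch, with loss $f_t^{(i)}$ and gradient $\nabla_t^{(i)}=\nabla f_t^{(i)}(x_t)$.
> 2. Let $\alpha_t^{(i)}$ be the largest $\alpha\in\{\alpha_{\max}\rho^j:j\ge1\}$ with $f_t^{(i)}(x_t-\alpha\nabla_t^{(i)})\le f_t^{(i)}(x_t)-\sigma\alpha\|\nabla_t^{(i)}\|^2$.
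> 3. Send $g_t^{(i)}=top_k(m_t^{(i)}+a\alpha_t^{(i)}\nabla_t^{(i)})$.
> 4. Set $m_{t+1}^{(i)}=m_t^{(i)}+a\alpha_t^{(i)}\nabla_t^{(i)}-g_t^{(i)}$.
>
> The central node sets $x_{t+1}=x_t-\frac1N\sum_i g_t^{(i)}$.

### C. The Reset Chain

One coordinate of the memory, driven by noise alone, is modeled by the Markov chain

$$\mu\mapsto T_\theta(\mu+\xi),\qquad T_\theta(v)=v\,\mathbf 1\{|v|\le\theta\},\qquad \xi\sim\mathcal N(0,1).$$

Let $S_n$ be a random walk with standard normal increments, started at $x$ under $E_x$, and let $\tau=\min\{n\ge1:|S_n|>\theta\}$. We take the unique $\theta$ with $E_0\tau=1/\gamma$, so that the chain resets at rate $\gamma$. Its transition operator and its symmetric stationary law are

$$P\psi(x)=E\,\psi(T_\theta(x+\xi)),\qquad \pi\psi=\gamma\,E_0\sum_{n<\tau}\psi(S_n).$$

With $\mathrm{id}(x)=x$, define

$$M_r=\pi\big[(P^{r+1}\mathrm{id})'\big],\qquad H(z)=\sum_{r\ge0}H_rz^r=1-(1-z)\sum_{r\ge0}M_rz^r.\tag{2}$$

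Of an infinitesimal input, the fraction $M_r$ is still in memory $r$ iterations later, and the fraction $H_r$ is transmitted at that iteration. Both sequences decay geometrically by Lemma 8.

### D. Definitions

**Definition 1 (Stability threshold).** Let $\chi_\ell(z)=1-z+\ell zH(z)$. The threshold $\ell^*(\gamma)$ is the infimum of all $\ell>0$ for which $\chi_\ell$ has a zero in $|z|\le1$.

**Definition 2 (Delocalization).** A sequence of $d\times d$ matrices $A\succeq0$ is *delocalized* if $\|A\|=O(1)$, $\max_jA_{jj}=o(1/\log d)$, and the principal submatrices satisfy $\|A_{JJ}\|\to0$ whenever $|J|=o(d)$.

**Definition 3 (Spiked regression).** Each batch is a fresh $b\times d$ matrix $X$ with independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma=I+B$ and $B\succeq0$. Its loss is $\frac1{2b}\|X(x-x^*)\|^2$, so interpolation holds. With $e_t=x_t-x^*$,

$$f(x_t)=\tfrac12\|e_t\|^2(1+R_t),\qquad R_t=\frac{e_t^\top Be_t}{\|e_t\|^2}.$$

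We assume that

- $b/\log d\to\infty$ and $b\log d/d\to0$;
- $\max_jB_{jj}\to0$ and $(b/d)B$ is delocalized;
- $R_0\to0$;
- $\alpha_{\max}=c_0b/d$ for a constant $c_0$, and no $c_0\rho^j$ equals $2(1-\sigma)$.

Let $\bar c$ be the largest $c_0\rho^j$, $j\ge1$, below $2(1-\sigma)$, and put

$$\bar\alpha=\bar c\,b/d,\qquad \eta=a\bar\alpha,\qquad \nu=a\bar c,\qquad L=\|\Sigma\|.$$

The simplest example has equicorrelated features, $B=(\lambda/d)\mathbf 1\mathbf 1^\top$ with $\lambda\asymp d/b$. The definition also allows the rank of $B$ to grow. The condition $R_0\to0$ holds in probability for a uniformly random initial direction, because $\operatorname{tr}B=o(d)$.

## III. Compressed SGD as a Momentum Method

### A. Why the Memory Is Not a Delay

We begin with an informal picture. With unit noise, a coordinate of the memory diffuses for about $1/\gamma$ iterations before it is sent. Hence $\theta\approx\gamma^{-1/2}$.

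Now add a small common signal $u$ to many coordinates. It pushes an extra fraction of order $\gamma u$ across $+\theta$ and holds back a similar fraction at $-\theta$. Each of these coordinates carries a message of size $\theta$. The average message therefore responds at once, with a gain of order $\sqrt\gamma$. The rest of the signal is released gradually.

Slow signals thus pass at full strength, while the rapid oscillation that destabilizes gradient descent is attenuated. A pure delay behaves differently. A delay of $D$ iterations has $H(z)=z^D$ and threshold $2\sin(\pi/(4D+2))$, which is of order $1/D$ [14].

### B. Convergence Analysis

#### 1) Main Results

The first theorem does not refer to any objective. The signal may depend on the past in an arbitrary way.

**Theorem 1 ($top_k$ as a linear filter).** *Let $A$ be delocalized and $\varepsilon>0$. For every sufficiently small $\delta>0$ there is a constant $t_0$ with the following property. Let $m_0=0$ and*

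$$g_t=top_k(m_t+u_t+\xi_t),\qquad m_{t+1}=m_t+u_t+\xi_t-g_t.$$

*Suppose that $\xi_t\sim\mathcal N(0,I_d)$ is independent of the past, and that $u_t=A^{1/2}y_t$, where $y_t$ is determined by the past and $|y_t|_d\le\delta$. Then w.h.p., for all $t_0\le t<d^p$,*

$$\Big|A^{1/2}\Big(g_t-\sum_{r=0}^tH_ru_{t-r}\Big)\Big|_d\le\varepsilon\delta.$$

The next theorem identifies the filter under strong compression. An exact formula for every $\gamma$ is given in (12).

**Theorem 2 (Square-root law).** *As $\gamma\to0$, uniformly in $|z|\le1$,*

$$H(z)=(1+o(1))\,\frac{\tanh w}{w},\qquad w=\sqrt{\frac{1-z}{2\gamma}}.\tag{3}$$

*Moreover,*

$$\ell^*(\gamma)=\frac{2+o(1)}{\sqrt\gamma}.\tag{4}$$

*For each $\varepsilon>0$ and all small $\gamma$, every $\chi_\ell$ with $\ell\ge(2+\varepsilon)/\sqrt\gamma$ has a zero in $(-1,0)$.*

**Remark 1.** For fixed $z\ne1$, (3) gives $H(z)\sim\sqrt{2\gamma}\,(1-z)^{-1/2}$. Hence $H_r\sim\sqrt{2\gamma}\binom{2r}{r}4^{-r}$ for fixed $r$. The memory supplies a momentum whose weights initially decay like $r^{-1/2}$.

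We now turn to Algorithm 1.

**Theorem 3 (CSGD-ASSS below the threshold).** *In the spiked regression model, suppose that the nonzero eigenvalues of $\eta B$ lie in a fixed compact subset of $(0,\ell^*(\gamma))$. For every $\varepsilon>0$, the following holds w.h.p. for all $t<d^p$. Every Armijo search returns $\bar\alpha$, we have $R_t\le\varepsilon$, and*

$$\left|\log\frac{f(x_t)}{f(x_0)}+\Big(2-\frac\nu N\Big)\eta t\right|\le\varepsilon(1+\eta t).\tag{5}$$

Neither $B$ nor $\gamma$ appears in the exponent in (5).

To state sharpness, we define an *$\varepsilon$-perturbed run*. At one fixed time $t_1$, the iterate is displaced by a vector $h$ in the range of $B$, determined by the past, with $h^\top Bh=\varepsilon\|e_{t_1}\|^2$.

**Theorem 4 (Sharpness).** *In the spiked regression model, let $\eta B=\ell\,\Pi$ for a constant $\ell>0$ and a nonzero orthogonal projection $\Pi$. There are constants $c,C>0$ such that, for every small $\varepsilon>0$ and every sufficiently large fixed $t_1$, an $\varepsilon$-perturbed run satisfies the following w.h.p.*

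1. *If $\ell<\ell^*(\gamma)$, then $R_t\le C\varepsilon$ for all $t<d^p$.*
2. *If $\chi_\ell$ has a zero in $|z|<1$, then $R_t\ge c$ for some $t\le t_1+C\log(1/\varepsilon)$.*

By Theorem 2, for small $\gamma$ the transition between these cases occurs at

$$\eta=(1+o(1))\,\frac2L\sqrt{\frac dk}.$$

Part 2 establishes instability of the regime of Theorem 3. It does not say whether the loss later diverges.

## IV. Consequences for Scaling

### A. Comparison with Uncompressed Methods

**Corollary 5.** *Let $\varepsilon\in(0,1)$ and let $\gamma$ be sufficiently small. Take $B=(\lambda/d)\mathbf 1\mathbf 1^\top$ with $\log d\ll\lambda\ll d/\log d$. Suppose that $R_0\to0$ and $Be_0\ne0$.*

1. *For suitable $a$ and $b$, the decay exponent per iteration in (5) is at least $(1-\varepsilon)\,4/(L\sqrt\gamma)$.*
2. *For uncompressed SGD with any constant step-size and any batch size, and for gradient descent, either $Ef(x_t)\to\infty$ as $t\to\infty$, or $Ef(x_t)\ge(1-o(1))(1-2/L)^{2t}f(x_0)$ for all $t$.*

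*Proof.* For part 1, choose $a$ so that $\nu=\varepsilon$, and $b$ so that $\eta\lambda\to(2-\varepsilon)/\sqrt\gamma$. Theorems 2 and 3 give an exponent of at least $(1-o(1))(2-\varepsilon)^2/(L\sqrt\gamma)$.

For part 2, a step-size $\eta'$ gives $Ee_t=(I-\eta'\Sigma)^te_0$, and $Ef(x_t)\ge f(Ex_t)$ by convexity. If $\eta'>2/L$, the component along $\mathbf 1$ diverges. Otherwise the component in $\ker B$ gives the stated bound. ∎

The number of iterations therefore falls by a factor close to $\sqrt{d/k}$. The number of coordinates sent by each worker falls by a factor close to $(d/k)^{3/2}$. This comparison is with methods that use no explicit momentum.

### B. The Admissible Scaling Factors

In the spiked model, Theorem 3 gives linear convergence whenever $a$ stays a fixed distance below

$$\min\left\{\frac{2N}{\bar c},\ \frac{\ell^*(\gamma)}{\bar\alpha L}\right\}.$$

The first term does not depend on $\gamma$, and the second tends to infinity as $\gamma\to0$. Since $\bar c<2$, even $a=1$ is admissible under strong compression.

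This is consistent with the use of one scaling factor at all compression levels in the neural network experiments of [1]. It does not contradict the divergence observed there for unscaled regression. That experiment has $k\approx10$, whereas our regime has $k\gg b\gg\log d$.

## V. Conclusion

We have shown that $top_k$ with memory acts on weak delocalized signals as a momentum filter, and that its stable step-size grows like $\sqrt{d/k}$. On spiked regression this determines the loss curve of CSGD-ASSS and shows that compression can accelerate it.

The results are asymptotic at fixed $\gamma$, and they use fresh batches and nearly isotropic noise. We have not tested them numerically. Open directions include letting $\gamma$ decay polynomially with $d$, allowing unequal noise levels across coordinates, and describing the dynamics beyond the threshold.

## References

[1] A. M. Subramaniam, A. Magesh, and V. V. Veeravalli, "Adaptive step-size methods for compressed SGD," arXiv:2207.10046, 2022.

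[2] A. F. Aji and K. Heafield, "Sparse communication for distributed gradient descent," *EMNLP*, 2017.

[3] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," *NeurIPS*, 2018.

[4] D. Alistarh, T. Hoefler, M. Johansson, S. Khirirat, N. Konstantinov, and C. Renggli, "The convergence of sparsified gradient methods," *NeurIPS*, 2018.

[5] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: SGD with delayed gradients," *JMLR*, vol. 21, 2020.

[6] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "Tight analyses of first-order methods with error feedback," arXiv:2506.05271, 2025, and "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594, 2026.

[7] P. Richtárik, E. Gasanov, and K. Burlachenko, "Error feedback shines when features are rare," arXiv:2305.15264, 2023.

[8] "Do compress, feel uncompressed: Aggressive communication compression via double momentum," arXiv:2612.32490, 2026.

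[9] B. Ghorbani, S. Krishnan, and Y. Xiao, "An investigation into neural net optimization via Hessian eigenvalue density," *ICML*, 2019.

[10] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," *Allerton*, 2016.

[11] N. Fourcaud and N. Brunel, "Dynamics of the firing probability of noisy integrate-and-fire neurons," *Neural Computation*, vol. 14, 2002.

[12] G. Carinci, A. De Masi, C. Giardinà, and E. Presutti, *Free Boundary Problems in PDEs and Particle Systems*. Springer, 2016.

[13] C. Paquette, K. Lee, F. Pedregosa, and E. Paquette, "SGD in the large: Average-case analysis, asymptotics, and stepsize criticality," *COLT*, 2021.

[14] S. A. Levin and R. M. May, "A note on difference-delay equations," *Theoretical Population Biology*, vol. 9, 1976.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.

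[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

---

# Appendix

## VI. Mathematical Preliminaries

The following conventions apply in Sections VI, VII and IX. Constants $C$ may depend on $\gamma$, on $\sup_d\|A\|$ and on the fixed parameters of the model. They do not depend on $d$, $t$ or $\delta$.

The symbol $o(1)$ denotes a scalar, or a vector measured in $|\cdot|_d$, that is w.h.p. bounded by a deterministic null sequence at all times under consideration. We obtain this uniformity from a union bound over conditional failure probabilities $O(d^{-p-1})$. Since $\delta$ is fixed as $d\to\infty$, a term $o(1)$ can be absorbed into any positive function of $\delta$.

For delocalized $A$, put

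$$\omega(\delta)=\sqrt\delta+\limsup_{d\to\infty}\max_{|J|\le\delta d}\|A_{JJ}\|^{1/2}.$$

This function is increasing, and $\omega(\delta)\to0$ as $\delta\to0$ by Definition 2.

**Lemma 6.** *Let $A$ be delocalized.*

(a) *If $\|\zeta\|_\infty\le1$ and $|\zeta|_d\le\delta$, then $\|A^{1/2}\operatorname{diag}(\zeta)\|\le C\omega(\delta)$ for large $d$.*

(b) *If $\zeta$ has independent, centered, uniformly bounded entries, then $|A^{1/2}\zeta|_d$ and $\|A^{1/2}\operatorname{diag}(\zeta)A^{1/2}\|$ are $o(1)$, except with probability $O(d^{-p-1})$.*

*Proof.* (a) The set $J=\{j:|\zeta_j|>\sqrt\delta\}$ has at most $\delta d$ elements. Its coordinates contribute at most $\|A_{JJ}\|^{1/2}$, and the others at most $\sqrt{\delta\|A\|}$.

(b) Let $a_j$ be the columns of $A^{1/2}$, so that $\|a_j\|^2=A_{jj}$. We have $E\|A^{1/2}\zeta\|^2\le C\operatorname{tr}A$. The bounded differences inequality then gives $\|A^{1/2}\zeta\|\le C\sqrt{\operatorname{tr}A\,\log d}=o(\sqrt d)$.

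The matrix Hoeffding inequality [15] states that independent centered symmetric matrices with $Y_j^2\preceq V_j$, for deterministic $V_j$, satisfy

$$\Pr\Big(\Big\|\sum_jY_j\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2}{8\|\sum_jV_j\|}\Big).$$

Take $Y_j=\zeta_ja_ja_j^\top$. Then $\|\sum_jV_j\|\le C\|A\|\max_jA_{jj}=o(1/\log d)$. ∎

**Lemma 7.** *Let $Z$ be an $n\times d$ standard Gaussian matrix with $n\le d$, and let $\Gamma\succeq0$. Except with probability $3e^{-x^2/2}$, all singular values of $Z$ are within $\sqrt n+x$ of $\sqrt d$, and*

$$\|Z\Gamma^{1/2}\|\le\sqrt{\operatorname{tr}\Gamma}+\sqrt{\|\Gamma\|}\,(\sqrt n+x).$$

*Proof.* These are the Chevet–Gordon inequalities combined with Gaussian concentration [16]. ∎

In particular, a standard Gaussian vector satisfies $|\xi|_d=1+o(1)$ and $A^{1/2}\xi=o(1)$.

**Lemma 8.** *Let $\psi$ be bounded, and let $\tilde P\psi(x)=E\psi(T_{\tilde\theta}(x+\varsigma\xi))$, where $\varsigma\in[\frac12,\frac32]$. Then $\tilde P$ preserves oddness, and*

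$$\|\tilde P\psi\|_{C^2}\le C\|\psi\|_\infty,\qquad \|\tilde P\psi-P\psi\|_{C^1}\le C(|\tilde\theta-\theta|+|\varsigma-1|)\|\psi\|_\infty.$$

*If $\pi\psi=0$, then $\|P^r\psi\|_\infty\le2\kappa^r\|\psi\|_\infty$ for every $\kappa\ge\Pr(|\xi|\le\theta)$.*

*Proof.* The first three claims follow from

$$\tilde P\psi(x)=\psi(0)+\int_{-\tilde\theta}^{\tilde\theta}(\psi(v)-\psi(0))\,\varsigma^{-1}\varphi\big((v-x)/\varsigma\big)\,dv.$$

From any point the chain jumps to $0$ with probability at least $\Pr(|\xi|>\theta)$. Hence $P$ contracts oscillation by the factor $\kappa$, which gives the last claim. ∎

**Lemma 9.** *Start the Gaussian walk at $0$, and let $\tau_+=\min\{n:S_n>0\}$. Then $Ez^{\tau_+}=1-\sqrt{1-z}$ for $|z|\le1$, and $ES_{\tau_+}=1/\sqrt2$. The overshoot over a level tending to infinity converges in law to a variable $U_\infty$ with density $\sqrt2\Pr(S_{\tau_+}>x)$, $x\ge0$.*

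*Proof.* These are the Sparre Andersen formula, Spitzer's formula and the renewal theorem [17, Chs. XI, XII, XVIII]. ∎

## VII. Proof of Theorem 1

We prove a version that tolerates small errors, since the regression model requires it. Theorem 1 is a special case of part (a).

**Proposition 10.** *Let $A$ be delocalized and $\delta\le\frac12$. Suppose that $\mu_0=0$ and that, for $t$ less than a stopping time $\mathsf T\le d^p$,*

$$v_t=\mu_t+u_t+\varsigma_t\xi_t+o(1),\qquad \mu_{t+1}=(1+o(1))\,(v_t-top_k(v_t)),\tag{6}$$

*where $u_t=A^{1/2}y_t$, $|y_t|_d\le\delta$ and $|\varsigma_t-1|\le\delta$. Assume that $\mu_t,y_t,\varsigma_t$ are measurable with respect to the past $\mathcal F_t$, and that $\xi_t\sim\mathcal N(0,I_d)$ is independent of $\mathcal F_t$.*

(a) *There is a constant $t_0=t_0(\delta)$ such that w.h.p., for $t_0\le t<\mathsf T$,*

$$\Big|A^{1/2}top_k(v_t)-A\sum_{r=0}^tH_ry_{t-r}\Big|_d\le C\omega(\delta)\delta.$$

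(b) *For fixed $t<\mathsf T$, if $y_0,\dots,y_t$ are $o(1)$, then $A^{1/2}top_k(v_t)=o(1)$.*

*Proof.*

**Step 1: the memory is bounded.** We have $|v_t|_d\le|\mu_t|_d+C$ and $|\mu_{t+1}|_d\le(\sqrt{1-\gamma}+o(1))|v_t|_d$. Hence $|v_t|_d\le C$ by induction. Every entry that is not sent has magnitude at most $\|v_t\|/\sqrt k$. Thus $\|\mu_t\|_\infty\le\Theta$ for a constant $\Theta\ge\theta$.

**Step 2: a predictable threshold.** Put $\tilde v=\mu_t+u_t+\varsigma_t\xi_t$ and

$$G_t(x)=\frac1d\sum_j\Pr(|\tilde v_j|>x\mid\mathcal F_t).$$

This function is strictly decreasing and 2-Lipschitz on $[0,\infty)$. Define $\theta_t$ by $G_t(\theta_t)=\gamma$. By Markov's inequality we may enlarge $\Theta$ so that $\theta_t\le\Theta$.

Hoeffding's inequality, applied on a grid of quantiles, shows that the empirical tail function of the $|\tilde v_j|$ is uniformly within $o(1)$ of $G_t$. All but $o(d)$ entries of $v_t-\tilde v$ are $o(1)$, so the same holds for $v_t$. It also follows that the sets $\{j:|v_{t,j}|>\theta_t\}$ and $\{j:|\tilde v_j|>\theta_t\}$ differ in $o(d)$ indices.

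The first of these sets has $k+o(d)$ elements, and it either contains or is contained in the set selected by $top_k$. Since all retained entries are bounded, $\mu_{t+1}=T_{\theta_t}(\tilde v)+o(1)$.

Let $P_t$ be the operator of Lemma 8 with parameters $(\theta_t,\varsigma_t)$. For each fixed bounded Lipschitz $\psi$, we obtain

$$\psi(\mu_{t+1})=(P_t\psi)(\mu_t+u_t)+\zeta+o(1).\tag{7}$$

Given $\mathcal F_t$, the entries of $\zeta$ are independent, centered and bounded by $2\|\psi\|_\infty$.

**Step 3: the threshold is close to $\theta$.** Let $F_t$ be the empirical tail function of the $|\mu_{t,j}|$. For $\mu\sim\pi$, let $F$ and $G$ be the tail functions of $|\mu|$ and $|\mu+\xi|$. Then $G(\theta)=\gamma$ and $F=(G-\gamma)_+$. Step 2 gives $F_{t+1}=(G_t-\gamma)_++o(1)$ uniformly.

For any law of $\mu$,

$$\Pr(|\mu+\xi|>x)=\Pr(|\xi|>x)+\int_0^\infty\Pr(|\mu|>v)\,[\varphi(x-v)-\varphi(x+v)]\,dv.$$

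The kernel in brackets lies in $[0,1]$. For $v\le\Theta$, its integral over $x\ge0$ is at most $\kappa:=\Pr(|\xi|\le\Theta)<1$. The presence of $u_t$ and $\varsigma_t$ changes $G_t$ by at most $C\delta$, both in $L^1$ and uniformly. With $W_t=\int_0^\Theta|F_t-F|$, we therefore have

$$\int_0^\infty|G_t-G|\le\kappa W_t+C\delta,\qquad \sup|G_t-G|\le W_t+C\delta.$$

The first bound gives $W_{t+1}\le\kappa W_t+C\delta$, so $W_t\le C(\kappa^t+\delta)$. Since $-G'\ge\varphi(2\Theta)$ on $[0,\Theta]$, the second gives $|\theta_t-\theta|\le C(\kappa^t+\delta)$.

Fix $n$ with $\kappa^n\le\delta^2$. By Lemma 8,

$$\|P_t\psi-P\psi\|_{C^1}\le C\delta\|\psi\|_\infty\qquad(n\le t<\mathsf T).\tag{8}$$

**Step 4: averaging over coordinates.** Let $\mathcal L$ be the class of 1-Lipschitz functions with $\|\psi\|_\infty\le1$ and $\pi\psi=0$. Fix $\psi\in\mathcal L$, put $\psi_r=P^r\psi$, and write $t'=t-r-1$. Applying (7) to each $\psi_r$ and telescoping gives

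$$\psi(\mu_t)=\psi_n(\mu_{t-n})+\sum_{r<n}(\zeta_r+D_r)+o(1),\tag{9}$$

where $\zeta_r$ is the noise term from (7) and

$$D_r=(P_{t'}\psi_r)(\mu_{t'}+u_{t'})-(P\psi_r)(\mu_{t'}).$$

For $2n\le t\le\mathsf T$, Lemma 8 and (8) give

$$\|\psi_n\|_\infty\le2\delta^2,\qquad \|\zeta_r\|_\infty\le C\kappa^r,\qquad |D_r|_d\le C\kappa^r\delta.$$

Thus $\psi(\mu_t)-\sum_r\zeta_r$ has entries bounded by $C$, and its norm $|\cdot|_d$ is at most $C\delta$. Apply Lemma 6(a) to this vector and Lemma 6(b) to each $\zeta_r$. We obtain

$$|A^{1/2}\psi(\mu_t)|_d\le C\delta,\qquad \|A^{1/2}\operatorname{diag}(\psi(\mu_t))A^{1/2}\|\le C\omega(\delta).\tag{10}$$

The class $\mathcal L$ has a finite $\delta$-net in the supremum norm on $[-\Theta,\Theta]$. Hence (10) holds for all $\psi\in\mathcal L$ simultaneously, and may be applied to random functions.

**Step 5: the linear term.** Use (9) with $\psi$ equal to the identity clipped at $\pm\Theta$, and with $3n\le t\le\mathsf T$. Then $\psi(\mu_t)=\mu_t$, and $\psi_r=P^r\mathrm{id}$ for $r\ge1$. Taylor's formula gives

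$$D_r=M_ru_{t'}+\operatorname{diag}\big(\psi_{r+1}'(\mu_{t'})-M_r\big)u_{t'}+\operatorname{diag}(\zeta')u_{t'}+(P_{t'}\psi_r-P\psi_r)(\mu_{t'}+u_{t'}),$$

where $|\zeta'_j|\le C\kappa^r\min\{1,|u_{t',j}|\}$. We bound the last three terms in $|\cdot|_d$ after multiplication by $A^{1/2}$.

- The function $\psi'_{r+1}-M_r$ has $\pi$-mean zero by (2), so it lies in $C\kappa^r\mathcal L$. Since $u_{t'}=A^{1/2}y_{t'}$, the second bound in (10) gives $C\kappa^r\omega(\delta)\delta$.
- Lemma 6(a) bounds the term containing $\zeta'$ by $C\kappa^r\omega(\delta)\delta$.
- The function $P_{t'}\psi_r-P\psi_r$ is odd, so by (8) it lies in $C\kappa^r\delta\,\mathcal L$. Removing $u_{t'}$ from its argument costs $C\kappa^r\delta^2$. The first bound in (10) then gives $C\kappa^r\delta^2$.

We sum over $r<n$, and use $|M_r|\le C\kappa^r$ for $r\ge n$. This yields

$$\Big|A^{1/2}\mu_t-A\sum_{r<t}M_ry_{t-1-r}\Big|_d\le C\omega(\delta)\delta.$$

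By (6) and Lemma 7,

$$A^{1/2}top_k(v_t)=Ay_t+A^{1/2}(\mu_t-\mu_{t+1})+o(1).\tag{11}$$

Together with (2), this proves (a) with $t_0=3n$.

**Step 6: bounded times.** Under the hypothesis of (b), we claim that $A^{1/2}\psi(\mu_s)=o(1)$ uniformly over odd $\psi\in\mathcal L$, for $s\le t+1$. This holds at $s=0$. If it holds at $s$, apply (7) to a fixed odd $\psi$. The function $P_s\psi$ is odd and lies in $C\mathcal L$, and $u_s=o(1)$. Lemma 6(b) gives the claim at $s+1$ for this $\psi$, and finite nets of arbitrarily small mesh give uniformity. Part (b) now follows from (11). ∎

## VIII. Proof of Theorem 2

In this section constants are absolute, and limits are taken as $\gamma\to0$.

### A. An Exact Formula

Let

$$K\psi(x)=\int_{-\theta}^\theta\psi(v)\varphi(v-x)\,dv,\qquad q(x)=\varphi(\theta-x)+\varphi(\theta+x).$$

Put $p_j=K^{j-1}q(0)$ and $Q(z)=\sum_{j\ge1}p_jz^j$. We claim that

$$H(z)=\frac{\gamma}{1-z}\Big[1-E_0z^\tau+V(z)\,\big(Q(1)-Q(z)\big)\Big],\qquad V(z)=\theta-E_\theta[z^\tau S_\tau].\tag{12}$$

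The functions $\Psi_r=P^r\mathrm{id}$ are odd, so $\Psi_{r+1}=K\Psi_r$. Integration by parts gives $\Psi_{r+1}'=K\Psi_r'-\Psi_r(\theta)q$. Therefore

$$M_r=\pi K^{r+1}1-\sum_{i=0}^r\Psi_i(\theta)\,\pi K^{r-i}q.$$

The formula for $\pi$ gives $\pi K^n\psi=\gamma\sum_{j\ge n}K^j\psi(0)$. Hence

$$1-(1-z)\sum_rz^r\pi K^{r+1}1=\gamma\,\frac{1-E_0z^\tau}{1-z},\qquad \sum_nz^n\pi K^nq=\gamma\,\frac{Q(1)-Q(z)}{1-z}.$$

Finally, $\Psi_i(\theta)=E_\theta[S_i;\tau>i]$. The martingale property gives $\Psi_{i-1}(\theta)-\Psi_i(\theta)=E_\theta[S_\tau;\tau=i]$, so $(1-z)\sum_iz^i\Psi_i(\theta)=V(z)$. Substituting these identities in (2) proves (12).

### B. Estimates for the Exit Problem

Write $S_\tau=J(\theta+U)$, with sign $J=\pm1$ and overshoot $U>0$. The Gaussian law has increasing hazard rate. Hence, from every start in $[-\theta,\theta]$, the overshoot is stochastically dominated by $|\xi|$.

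Wald's identity $E_x\tau=E_xS_\tau^2-x^2$ now gives $\gamma\theta^2\to1$ and $E_x\tau\le C\theta^2$. By the Markov property, $E_x\tau^2\le C\theta^4$.

Since $E\cosh(x+\xi)=e^{1/2}\cosh x$, optional stopping gives

$$(e^{1/2}-1)\,E_x\sum_{n<\tau}\cosh S_n\le E_x\cosh S_\tau\le Ce^\theta.$$

Thus

$$E_x\sum_{n<\tau}e^{|S_n|-\theta}\le C\qquad(|x|\le\theta).\tag{13}$$

On $[-\theta,\theta]$ we have $q(v)\le Ce^{|v|-\theta}$. It follows that $\sum_{j>n}p_j\le C\Pr_0(\tau>n)$, and so $\gamma\sum_jjp_j\le C$.

It suffices to prove (3) along sequences on which $z$ converges and

$$\beta=\theta\sqrt{2(1-z)}$$

either converges or tends to infinity. We may assume $z\ne1$, since $H(1)=1$. Note that $|\arg\beta|\le\pi/4$ and $w\sim\beta/2$. In this sector, $|\beta\coth\beta|\asymp1+|\beta|$.

**Lemma 11.** *Along such a sequence, $Q(z)=\sqrt2\operatorname{sech}\beta+o(1)$ and $Q(1)\to\sqrt2$. If $\beta$ converges, then $E_0z^\tau=\operatorname{sech}\beta+o(1)$.*

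*Proof.* Let $\mathcal T$ be the exit time of Brownian motion from $[-1,1]$. We first show that $(\tau/\theta^2,U)$ converges in law to an independent pair $(\mathcal T,U_\infty)$.

Stop the walk when $|S_n|$ first exceeds $\theta-\sqrt\theta$. By Donsker's theorem, this time divided by $\theta^2$ converges in law to $\mathcal T$. The remaining distance to the nearer boundary is $\sqrt\theta-O(1)$ in probability. With probability tending to one, the walk then exits on that side, in time $o(\theta^2)$. By the strong Markov property and Lemma 9, its overshoot is asymptotically distributed as $U_\infty$, independently of the first stage.

Suppose that $\beta$ converges, allowing also $z=1$. Since $Ee^{-\beta^2\mathcal T/2}=\operatorname{sech}\beta$, we obtain the claim for $E_0z^\tau$. For fixed $x>0$ we also obtain

$$E_0[z^\tau;U\le x]=\operatorname{sech}\beta\,\Pr(U_\infty\le x)+o(1).$$

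The joint density of $\{\tau=j,\ U=x\}$ is $p_j(x)=K^{j-1}q_x(0)$, where $q_x(v)=\varphi(\theta+x-v)+\varphi(\theta+x+v)$. Since $|\partial_xq_x(v)|\le Ce^{|v|-\theta}$, (13) gives $\sum_j|p_j(x)-p_j|\le Cx$. Hence

$$\big|Q(z)-x^{-1}E_0[z^\tau;U\le x]\big|\le Cx.$$

We let $\gamma\to0$ and then $x\to0$. The density of $U_\infty$ at zero is $\sqrt2$, which proves the claims for $Q$.

Now suppose that $|\beta|\to\infty$. We must show that $Q(z)\to0$. Define

$$\Phi(x)=E_x\sum_{n<\tau}z^{n+1}q(S_n)$$

on $[-\theta,\theta]$, and $\Phi=0$ elsewhere. Then $Q(z)=\Phi(0)$, and $|\Phi|\le C$ by (13).

Fix $\epsilon>0$ and let $m=\lfloor\epsilon\theta^2\rfloor$. By Kolmogorov's inequality, the walk leaves $[-\theta/2,\theta/2]$ by time $2m$ with probability at most $8\epsilon$. On that interval $q\le Ce^{-\theta/2}$. The Markov property and (13) therefore give, for $m\le n<2m$,

$$Q(z)=z^nc_n+O(\epsilon)+o(1),\qquad c_n=E_0\Phi(S_n).$$

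The laws $\mathcal N(0,n)$ and $\mathcal N(0,n+1)$ are within $C/n$ in total variation, so $|c_{n+1}-c_n|\le C/n$. Averaging over $n$ and summing by parts,

$$|Q(z)|\le\frac{C}{m|1-z|}+C\epsilon+o(1).$$

The first term tends to zero, and $\epsilon$ is arbitrary. ∎

**Lemma 12.** *Along such a sequence, $\sqrt2\,V(z)=\beta\coth\beta-1+o(1+|\beta|)$.*

*Proof.* Start the walk at $\theta$, using the same increments for every $\theta$. Almost surely, for large $\theta$ we have $J=1$ and $\tau=\tau_+$, and $U$ equals the first ladder height. The overshoots are uniformly integrable.

If $z\to z_0\ne1$, Lemma 9 gives $V(z)/\theta\to1-Ez_0^{\tau_+}=\sqrt{1-z_0}$. This is the claim.

Suppose that $z\to1$. Then $E_\theta[Jz^\tau U]\to1/\sqrt2$ by Lemma 9. Put $s=\sqrt{-2\log z}$, so that $s\to0$, $|\arg s|\le\pi/4$ and $s\theta\sim\beta$. The process $z^n\sinh(sS_n)$ is a martingale, dominated up to time $\tau$ by $e^{|s|(\theta+U)}$. Optional stopping and division by $\sinh(s\theta)$ give

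$$1=E_\theta\big[Jz^\tau\big(\cosh(sU)+\coth(s\theta)\sinh(sU)\big)\big].$$

Therefore

$$1-E_\theta[Jz^\tau]=s\coth(s\theta)\big(2^{-1/2}+o(1)\big)+O(|s|^2).$$

The claim follows from $V(z)=\theta(1-E_\theta[Jz^\tau])-E_\theta[Jz^\tau U]$ and $\theta|s|^2=o(|\beta|)$. ∎

### C. Proof of (3)

We have $\gamma/(1-z)\sim2/\beta^2$. There are three cases.

- If $\beta$ has a finite nonzero limit, then (12) and Lemmas 11 and 12 give
$$H(z)\sim\frac2{\beta^2}(1-\operatorname{sech}\beta)\,\beta\coth\beta=\frac{\tanh(\beta/2)}{\beta/2}.$$
- If $|\beta|\to\infty$, the bracket in (12) is $\beta(1+o(1))$, so $H(z)\sim2/\beta$.
- If $\beta\to0$, the first part of (12) is $\gamma\sum_rz^r\Pr_0(\tau>r)=1+O(\gamma|1-z|E_0\tau^2)$, which tends to $1$. The second part is at most $|V(z)|\,\gamma\sum_jjp_j$, which tends to $0$.

Each case agrees with (3).

### D. Proof of (4)

By (3), $H(-1)\sim\sqrt\gamma$. If $\ell\ge(2+\varepsilon)/\sqrt\gamma$, then $\chi_\ell(-1)=2-\ell H(-1)<0$ for small $\gamma$, while $\chi_\ell(0)=1$. This gives a zero in $(-1,0)$.

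Conversely, suppose that along a sequence $\gamma\to0$ we have $\chi_\ell(z)=0$, with $|z|\le1$ and $0<\ell\sqrt\gamma\le2-\varepsilon$. Then $z\notin\{0,1\}$, and (3) gives

$$-\ell=(1+o(1))\,\frac{1-z}{z}\,w\coth w.\tag{14}$$

Pass to a subsequence on which $z\to z_0$ and $\ell\sqrt\gamma\to\lambda_0\le2-\varepsilon$.

Suppose first that $z_0=1$. On the sector $|\arg w|\le\pi/4$, the function

$$w\coth w=1+\sum_{n\ge1}\frac{2w^2}{w^2+n^2\pi^2}$$

has real part at least $1$, and it is asymptotic to $w$ at infinity. Its argument is therefore at most $\pi/2-c$ in absolute value, for some $c>0$. Also $|\arg(1-z)|\le\pi/2$ and $\arg z\to0$. Hence the right side of (14) cannot be a negative real number.

Suppose next that $z_0\ne1$. Then (14) gives

$$(1-z_0)^{3/2}=-\sqrt2\,\lambda_0z_0.$$

In particular, $z_0\ne0$ and $\lambda_0>0$.

If $\operatorname{Im}z_0>0$, let $\phi_0$ and $\phi_1$ be the angles at $0$ and $1$ of the triangle with vertices $0,1,z_0$. Since $|z_0|\le1$, the angle $\phi_1$ is at most the angle at $z_0$, so $\phi_0+2\phi_1\le\pi$. Thus $(1-z_0)^{3/2}/z_0$ has argument $-(\phi_0+\frac32\phi_1)\in(-\pi,0)$, a contradiction. The case $\operatorname{Im}z_0<0$ is symmetric.

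Hence $z_0=-x$ for some $x\in(0,1]$. Then $\sqrt2\lambda_0=(1+x)^{3/2}/x\ge2\sqrt2$, which contradicts $\lambda_0<2$. ∎

## IX. Proofs for the CSGD-ASSS Algorithm

We measure all quantities in units of the gradient noise. Put

$$A=\eta B,\qquad s_t=\frac{\eta\|e_t\|}{\sqrt b},\qquad y_t=\frac{A^{1/2}e_t}{s_t},\qquad \mu_t^{(i)}=\frac{m_t^{(i)}}{s_t},\qquad \varsigma_t=\sqrt{1+R_t}.$$

Then $A$ is delocalized, $R_t=\nu|y_t|_d^2$ and $s_t^2d=\nu\eta\|e_t\|^2$.

### A. One Batch

**Lemma 13.** *Let $\delta$ be sufficiently small and $|y_t|_d\le\delta$. Except with conditional probability $O(d^{-p-1})$, each search returns $\bar\alpha$, and*

$$\frac{\eta\nabla_t^{(i)}}{s_t}=A^{1/2}y_t+\varsigma_t\xi_t^{(i)}+o(1),\qquad \langle e_t,\nabla_t^{(i)}\rangle=(1+o(1))\,\varsigma_t^2\|e_t\|^2.\tag{15}$$

*The $\xi_t^{(i)}$ are standard Gaussian vectors, independent of each other and of the past.*

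*Proof.* We drop the indices. Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. Let $\hat v=\Sigma^{1/2}e/\|\Sigma^{1/2}e\|$ and $r=Z\hat v$. Then

$$\frac{\eta\nabla}{s}=\frac{\varsigma}{\sqrt b}\,\Sigma^{1/2}Z^\top r,\qquad \langle e,\nabla\rangle=\varsigma^2\|e\|^2\,\frac{\|r\|^2}b.$$

The vector $r$ is independent of $Z(I-\hat v\hat v^\top)$. After adjoining an independent Gaussian coordinate along $\hat v$, we may therefore write

$$\frac{Z^\top r}{\|r\|}=\xi+\big(\|r\|-\langle\xi,\hat v\rangle\big)\hat v=\xi+(1+o(1))\sqrt b\,\hat v,\tag{16}$$

with $\xi\sim\mathcal N(0,I_d)$. Here we used $\|r\|=(1+o(1))\sqrt b$ and $b\gg\log d$.

We have $\varsigma\sqrt b\,\Sigma^{1/2}\hat v=A^{1/2}y+\sqrt b\,e/\|e\|$, and the last vector has norm $\sqrt b=o(\sqrt d)$. Since $\operatorname{tr}B=o(d)$ and $\|B\|=O(d/b)$, Lemma 7 gives

$$\|(\Sigma^{1/2}-I)\xi\|\le\|B^{1/2}\xi\|=o(\sqrt d).$$

This proves (15).

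Let $\Gamma=XX^\top=ZZ^\top+ZBZ^\top$. The batch loss is quadratic, so the Armijo condition is equivalent to

$$\alpha\le2(1-\sigma)\,b\,\frac{r^\top\Gamma r}{\|\Gamma r\|^2}.$$

By Lemma 7, $\|ZZ^\top-dI\|=o(d)$ and $\|ZB^{1/2}\|\le C\sqrt d$. Also $b\,\hat v^\top B\hat v\le bLR_t\le Cd\delta^2$, so (16) gives $\|B^{1/2}Z^\top r\|\le C\delta\sqrt d\,\|r\|$. Hence

$$\|(\Gamma-dI)r\|\le C\delta d\,\|r\|.$$

The Armijo bound is therefore $2(1-\sigma)(1+O(\delta))\,b/d$. Since $2(1-\sigma)$ is not on the grid $\{c_0\rho^j\}$, the search returns $\bar\alpha$ for small $\delta$. ∎

### B. Proof of Theorem 3

Fix a small $\delta$. Let $\mathsf T$ be the first time with $|y_t|_d>\delta$, capped at $d^p$.

**The hypotheses of Proposition 10.** For $t<\mathsf T$, put $v_t^{(i)}=\mu_t^{(i)}+\eta\nabla_t^{(i)}/s_t$. Lemma 13 gives the first relation in (6), and $|\varsigma_t-1|\le\nu\delta^2\le\delta$.

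If all $|v_t^{(i)}|_d\le C$, then $\|e_{t+1}-e_t\|\le Cs_t\sqrt d=o(\|e_t\|)$. Hence $s_t/s_{t+1}=1+o(1)$, which gives the second relation in (6). The contraction in Step 1 of Proposition 10 then gives the same bound on $v_{t+1}^{(i)}$. By induction, the proposition applies to every worker.

**The sharp directions.** We have

$$y_{t+1}=\frac{s_t}{s_{t+1}}\Big(y_t-\frac1N\sum_iA^{1/2}top_k(v_t^{(i)})\Big).$$

Since $y_0=o(1)$, Proposition 10(b) shows inductively that $y_t=o(1)$ at every fixed time. We use this for $t\le t_0$, and Proposition 10(a) afterwards. For all $t<\mathsf T$, we obtain

$$y_{t+1}=y_t-A\sum_{r=0}^tH_ry_{t-r}+\mathcal E_t,\qquad |\mathcal E_t|_d\le C\omega(\delta)\delta.\tag{17}$$

All vectors in (17) lie in the range of $A$. On an eigenspace with eigenvalue $\ell$, the solution is the convolution of $(y_0,\mathcal E_0,\mathcal E_1,\dots)$ with the Taylor coefficients of $1/\chi_\ell$.

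The function $H$ is analytic beyond the closed unit disk. By compactness, there is $\varrho>1$ such that $1/\chi_\ell$ is uniformly bounded on $|z|\le\varrho$ for all the eigenvalues in question. By Cauchy's estimate, its $r$th coefficient is at most $C\varrho^{-r}$. Hence

$$|y_t|_d\le C\omega(\delta)\delta\qquad(t\le\mathsf T).$$

For small $\delta$ this is less than $\delta$. Therefore $\mathsf T=d^p$ w.h.p., and $R_t\le\nu\delta^2$ throughout.

**The loss curve.** Bars denote averages over workers. As in [3], the perturbed error $\hat e_t=e_t-\bar m_t$ satisfies $\hat e_{t+1}=\hat e_t-\eta\bar\nabla_t$. Thus

$$\|\hat e_{t+1}\|^2-\|\hat e_t\|^2=-2\eta\langle e_t,\bar\nabla_t\rangle+2\langle\bar m_t,\eta\bar\nabla_t\rangle+\|\eta\bar\nabla_t\|^2.$$

We have $|\bar\xi_t|_d^2=1/N+o(1)$ and $\langle\bar\mu_t,\bar\xi_t\rangle/d=o(1)$. By (15), the three terms on the right are

$$-2\eta\|e_t\|^2(1+O(\delta)),\qquad O(\delta)\,s_t^2d,\qquad \big(1/N+O(\delta)\big)s_t^2d.$$

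Now $s_t^2d=\nu\eta\|e_t\|^2$, $\|\bar m_t\|\le Cs_t\sqrt d=o(\|e_t\|)$ and $\eta\to0$. It follows that

$$\log\frac{\|\hat e_{t+1}\|^2}{\|\hat e_t\|^2}=-\eta\Big(2-\frac\nu N+O(\delta)\Big).$$

Finally, $2f(x_t)=(1+O(\delta^2))\|\hat e_t\|^2$. Summing over $t$ and taking $\delta$ small in terms of $\varepsilon$ proves (5). ∎

### C. Proof of Theorem 4

The displacement satisfies $\|h\|^2=\varepsilon\eta\|e_{t_1}\|^2/\ell=o(\|e_{t_1}\|^2)$. It therefore changes $s_{t_1}$ only by a factor $1+o(1)$, and Proposition 10 still applies. Before time $t_1$ we have $y_t=o(1)$. Just after the displacement,

$$|y_{t_1}|_d=\delta_1+o(1),\qquad \delta_1=\sqrt{\varepsilon/\nu}.$$

**Part 1.** Take $\delta=C'\delta_1$ and $t_1>t_0(\delta)$. The displacement adds a single forcing term to (17). The convolution estimate gives $|y_t|_d\le C\delta_1+C\omega(\delta)\delta$ up to time $\mathsf T$. This is less than $\delta$ if $C'$ is large and $\varepsilon$ is small. Hence $\mathsf T=d^p$ and $R_t\le\nu\delta^2\le C\varepsilon$.

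**Part 2.** Let $\delta_0$ be a small constant, independent of $\varepsilon$. Apply Proposition 10 at each of the finitely many levels $\delta=2^{-j}\delta_0\ge\delta_1/4$. Take $t_1$ larger than all the corresponding times $t_0(\delta)$.

Relabel $t_1$ as time $0$, and absorb the earlier values $y_t=o(1)$ into the errors. Suppose that $|y_t|_d\le\delta_0$ for $0\le t\le T$. At each time, use the smallest level that is at least the running maximum. Then the recursion in (17) holds with

$$|\mathcal E_t|_d\le C\omega(\delta_0)\max_{0\le t'\le t}|y_{t'}|_d\qquad(t<T).$$

Put $Y(z)=\sum_{t=0}^Ty_tz^t$. Since $A$ acts on its range as multiplication by $\ell$,

$$\chi_\ell(z)Y(z)=y_0+\sum_{t\ge0}\mathcal E_tz^{t+1}.\tag{18}$$

For $t\ge T$, we define $\mathcal E_t$ by (18). These coefficients are bounded by $C$, because $\sum_r|H_r|<\infty$.

Let $z_0$ be a zero of $\chi_\ell$ in the open unit disk. Choose $\varrho\in(|z_0|,1)$ such that $\chi_\ell$ has no zero on $|z|=\varrho$, and set

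$$\mathcal Y^2=\sum_{t\le T}\varrho^{2t}|y_t|_d^2,\qquad \mathcal Z^2=\sum_{t\ge0}\varrho^{2t}|\mathcal E_t|_d^2.$$

We have three inequalities.

- The bounds on $\mathcal E_t$ give $\mathcal Z\le C\omega(\delta_0)\mathcal Y+C\varrho^T$.
- Parseval's identity on $|z|=\varrho$, applied to (18), gives $\mathcal Y\le C(|y_0|_d+\mathcal Z)$.
- Evaluating (18) at $z_0$ and using the Cauchy–Schwarz inequality gives $|y_0|_d\le C\mathcal Z$.

For small $\delta_0$, these imply $|y_0|_d\le C\varrho^T$. Since $|y_0|_d\ge\delta_1/2$, this is impossible once $T\ge C\log(1/\varepsilon)$. Hence $|y_t|_d>\delta_0$ at some such time, and then $R_t>\nu\delta_0^2=:c$. ∎
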